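# Constant-Modulus Waveforms With Order-Optimal Worst-Case Coherence for Large MIMO Radars With Matrix Completion

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sun and Petropulu showed that, in colocated MIMO radars with uniform linear arrays, orthogonal waveforms with spatially flat snapshots give a data matrix of nearly minimal coherence when the targets are well separated. This paper determines what the waveforms can achieve without any separation. We consider $M$ transmit antennas at half-wavelength spacing and $K\le M$ targets in one range bin. The snapshot power spectra may exceed the flat level by a factor of at most $1+\epsilon$, where $0<\epsilon\le1/2$. It is shown that the worst-case coherence of the waveform-dependent singular space is then at least a constant times $\min\{K,(M/K)^{1/3},\sqrt{\log(1/\epsilon)}\}$. When $M$ is sufficiently large in terms of $\epsilon$, one constant-modulus design attains this order for all $K$ at once, for any code length $N\ge M$. If flatness is required only up to an absolute factor, explicit Rudin–Shapiro codes keep this coherence below an absolute constant for all $K\le M\le N$ and all target angles.**

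***Index Terms*—Coherence, constant modulus, flat polynomials, matrix completion, MIMO radar, waveform design.**

## I. Introduction

A MIMO radar with matrix completion (MIMO-MC radar) forwards only some of its receive samples to a fusion center, which fills in the rest by exploiting the low rank of the data matrix [2]. The number of samples needed grows with the coherence of the two singular spaces of that matrix [3]. One space, $U$, is fixed by the receive array and the scene. The other, $V$, also depends on the transmit waveforms.

Sun and Petropulu [1, Theorems 1 and 2] proposed that each snapshot of the waveforms across the $M$ transmit antennas should have a flat spatial spectrum. Under this condition, and using an eigenvalue estimate from [4], they obtained

$$\mu(V)\le\frac{M}{\lambda_{\min}(\mathbf A^H\mathbf A)}\le\frac{\sqrt M}{\sqrt M-(K-1)\sqrt\beta}\tag{1}$$

for $K\le\sqrt{M/\beta}$ targets. Here $\mathbf A$ is the transmit steering matrix, and $\beta$ bounds the Fejér kernel at the differences of the target spatial frequencies. The large sieve [5], [6] sharpens the second inequality for targets more than a resolution cell apart. However, the middle term of (1) itself diverges as two targets approach each other.

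Li and Petropulu [7] later used random unitary waveforms. For a scene fixed before the draw, these give a coherence of order $1+(\log N)/K$ with high probability, where $N$ is the code length. That guarantee is not uniform over scenes, and for fixed $K$ it grows with $N$. Coherence bounds for the different geometry of widely separated antennas are given in [8].

This paper considers the worst case over all target angles, and makes three contributions.

1. We find its optimal order among waveforms that are flat to within a factor $1+\epsilon$. The order is $\min\{K,(M/K)^{1/3},\sqrt{\log(1/\epsilon)}\}$. The lower bound holds for all array sizes, and the matching design requires $M\ge M_0(\epsilon)$.
2. The matching design has constant modulus, a requirement that was relaxed in [1]. It retains (1) up to the factor $1+\epsilon$, and its coherence stays bounded where (1) fails.
3. For every $N\ge M$, explicit constant-modulus codes give $\mu(V)=O(1)$ for all scenes. They can be taken binary when $N$ is a power of two.

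The proofs draw on two other lines of work. Separation-free bounds on the value of an exponential sum at one point appear in [9], [10], and an extrapolation bound with optimal exponent appears in [11]. Our Lemma 1 is an estimate of this kind for a whole snapshot, and we prove it directly.

Nearly flat polynomials with unimodular coefficients were constructed by Kahane [12], and recently with coefficients $\pm1$ in [13]. As our lower bound shows, flatness alone does not control the worst-case coherence. We adapt from [13] the idea of spreading Fourier coefficients with one auxiliary quadratic phase per frequency. The correction of a chirp by random rounding goes back to [12], [17]. The explicit codes are classical [14], [15], and were used to lower coherence with a fixed basis in [16]. What we add for them is the bound over all steering subspaces.

Section II gives the background. Section III states the main theorem, proves the lower bound, and derives the coherence of the data matrix. The waveforms are constructed in Section IV, and Section V concludes. Two lemmas are proved in the appendices.

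### Notation

Table I lists the notation. Indices of antennas and time samples start at zero. A vector is identified with the polynomial having its entries as coefficients.

**TABLE I. Notation**

| Symbol | Meaning |
|---|---|
| $j$, $\mathrm e(x)$ | $\sqrt{-1}$ and $\exp(j2\pi x)$ |
| $c$, $C$ | positive absolute constants, which may change from line to line |
| $\mathcal P_M$ | polynomials of degree less than $M$ |
| $[s]_m$ | coefficient of $z^m$ in $s$ |
| $s_I$ | $\sum_{m\in I}[s]_mz^m$, for an index set $I$ |
| $\Vert s\Vert_2$ | Euclidean norm of the coefficients |
| $\Vert s\Vert_\infty$ | maximum modulus on the unit circle |
| unimodular $s\in\mathcal P_M$ | all $M$ coefficients have modulus one |
| reversal of $s\in\mathcal P_M$ | $z^{M-1}\overline{s(1/\bar z)}$ |

## II. Background

### A. Matrix Completion

Let the columns of $\mathbf V\in\mathbb C^{N\times K}$ be an orthonormal basis of a subspace $V$, and let $\mathbf V^{(i)}$ denote the rows. The coherence of $V$ is

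$$\mu(V)=\frac NK\max_i\|\mathbf V^{(i)}\|_2^2\ge1.\tag{2}$$

A rank-$K$ matrix satisfies condition (**A0**) of [3] with parameter $\mu_0$ if both singular spaces have coherence at most $\mu_0$. It then satisfies condition (**A1**) of [3] with $\mu_1=\mu_0\sqrt K$. It therefore suffices to bound $\mu_0$.

### B. MIMO-MC Radar

We use the model of [1, Section II-B]. The transmit and receive arrays are uniform and linear, with $M$ and $M_r$ antennas and spacings $d_t=\lambda/2$ and $d_r$. For $K$ targets in one range bin, the noise-free data matrix is

$$\mathbf W=\mathbf B\mathbf D\mathbf A^T\mathbf S^T.\tag{3}$$

Here $[\mathbf A]_{mk}=z_k^m$, with *nodes* $z_k=\mathrm e(-\alpha_k^t)$ and spatial frequencies $\alpha_k^t=d_t\sin(\theta_k)/\lambda$. The matrix $\mathbf B$ is defined likewise from $\alpha_k^r=d_r\sin(\theta_k)/\lambda$, and $\mathbf D$ is diagonal and invertible.

A *waveform matrix* is any $\mathbf S\in\mathbb C^{N\times M}$ with $\mathbf S^H\mathbf S=\mathbf I_M$. Its rows $s_i\in\mathcal P_M$ are the snapshots. It has *constant modulus* if all entries have modulus $N^{-1/2}$.

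Let $U$ be the range of $\mathbf B$, and let $V$ be the complex conjugate of the range of $\mathbf{SA}$. These are the singular spaces of $\mathbf W$ whenever it has rank $K$. For $K\le M$, define the *worst-case coherence* $\bar\mu_K(\mathbf S)$ as the supremum of $\mu(V)$ over all sets of $K$ distinct nodes on the unit circle.

We call $\mathbf S$ *$\epsilon$-flat* if

$$\|s_i\|_\infty^2\le(1+\epsilon)M/N\quad\text{for all }i.\tag{4}$$

This is equivalent to $\bar\mu_1(\mathbf S)\le1+\epsilon$. Since $\sum_i|s_i(z)|^2=M$ on the circle, the case $\epsilon=0$ is exactly the flatness condition of [1].

### C. Classical Tools

We use the following standard facts.

**(F1)** (Fejér–Riesz [19, Section 1.2].) A nonzero, nonnegative trigonometric polynomial of degree less than $n$ equals $|g|^2$ on the circle for some $g\in\mathcal P_n$ with no zeros in the open unit disc.

**(F2)** (De la Vallée Poussin.) Let $\mathcal V_n$ multiply $[s]_m$ by $\min\{1,\max(0,2-m/n)\}$. Then $\|\mathcal V_ns\|_\infty\le3\|s\|_\infty$, since $\mathcal V_n$ is twice one Fejér mean minus another.

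**(F3)** (Van der Corput [20, Lemma 4.8].) If $\varphi$ is real, $\varphi'$ is monotone, and $|\varphi'|\le3/4$ on $[a,b]$, then $\sum_{a\le m\le b}\mathrm e(\varphi(m))=\int_a^b\mathrm e(\varphi(t))\,dt+O(1)$.

**(F4)** (Rudin–Shapiro [14], [15].) Let $m_0,m_1,\dots$ be the binary digits of $m$, and put $\rho_m=(-1)^{\sum_lm_lm_{l+1}}$. For any interval $I$ of nonnegative integers and any numbers $\omega_l$ of modulus one,

$$\Big|\sum_{m\in I}\rho_m\prod_l\omega_l^{m_l}\Big|\le10\sqrt{|I|}.\tag{5}$$

We recall the reason for (5). On an aligned dyadic block of length $2^l\ge2$, the sum is $\mathbf 1^T\boldsymbol\Omega_0\mathbf H\boldsymbol\Omega_1\cdots\mathbf H\boldsymbol\Omega_{l-1}\mathbf 1$, where the $\boldsymbol\Omega$'s are diagonal unitary and $\mathbf H$ is the $2\times2$ Hadamard matrix. Its modulus is thus at most $2^{(l+1)/2}$. Every interval is a disjoint union of aligned dyadic blocks, with at most two of each length, and $2\sqrt2/(1-2^{-1/2})<10$. Note that $\omega_l=z^{2^l}$ gives $\prod_l\omega_l^{m_l}=z^m$.

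## III. Worst-Case Coherence of W and Optimal Waveforms

This section expresses the coherence as a distance, states its optimal worst-case order, and proves the lower bound.

### A. The Coherence of W

Let $\mathcal Z$ consist of the polynomials in $\mathcal P_M$ divisible by $\prod_{k=1}^K(z-z_k)$, and put

$$\Delta(s)=\min_{p\in\mathcal Z}\|s-p\|_2 .$$

The columns of $\mathbf{SA}(\mathbf A^H\mathbf A)^{-1/2}$ are orthonormal. The norm of its $i$-th row is the norm of the projection of $s_i$ onto the span of the conjugated columns of $\mathbf A$. That span is $\mathcal Z^\perp$, so

$$\mu(V)=\frac NK\max_i\Delta(s_i)^2.\tag{6}$$

The function $\Delta$ is a seminorm with $\Delta(s)\le\|s\|_2$, and it does not decrease when nodes are added. It is also defined for repeated nodes. It depends continuously on the nodes, because $\mathcal Z$ has the basis $z^m\prod_k(z-z_k)$, $0\le m<M-K$. Allowing repeated nodes in (6) therefore leaves $\bar\mu_K$ unchanged.

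Define the *depth* of index $m$ as $\min\{m+1,M-m\}$. The next lemma is proved in Appendix A.

*Lemma 1:* Let $a\ge1$ be an integer, and let $s\in\mathcal P_M$ be supported on indices of depth at least $a$. For any $K\le M$ nodes on the unit circle,

$$\Delta(s)^2\le C\,\frac KM\min\Big\{K,\sqrt{M/a}\Big\}\|s\|_\infty^2.\tag{7}$$

Our main result is expressed in terms of

$$\Gamma=\Gamma(M,K,\epsilon)=\min\Big\{K,\ (M/K)^{1/3},\ \sqrt{\log(1/\epsilon)}\Big\}.\tag{8}$$

*Theorem 1 (Optimal Worst-Case Coherence):* There are absolute constants $c,C>0$ such that the following hold for $0<\epsilon\le1/2$.

(a) For all $1\le K\le M\le N$, every $\epsilon$-flat waveform matrix satisfies

$$\bar\mu_K(\mathbf S)\ge c\,\Gamma(M,K,\epsilon).\tag{9}$$

It also satisfies

$$\max_{K\le M}\bar\mu_K(\mathbf S)\ge c\min\Big\{\sqrt M,\sqrt{\log(1/\epsilon)}\Big\}.\tag{10}$$

(b) There is an $M_0(\epsilon)$ such that, for all $N\ge M\ge M_0(\epsilon)$, some $\epsilon$-flat waveform matrix of constant modulus satisfies

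$$\bar\mu_K(\mathbf S)\le C\,\Gamma(M,K,\epsilon)\quad\text{for all }1\le K\le M.\tag{11}$$

Part (b) is proved in Section IV.

*Proof of Theorem 1(a):* The proof has three parts. We show that some snapshot is large at many points inside the unit disc, relate those values to clusters of targets, and then place the clusters.

Suppose that $y$ is a real number with

$$1\le y\le\min\Big\{M,\tfrac1{23}\log(1/\epsilon)\Big\},\qquad k:=\lceil200\sqrt y\,\rceil\le K.\tag{12}$$

Put $F_i=\sqrt{N/((1+\epsilon)M)}\,s_i$. By (4), $|F_i|\le1$ on the closed unit disc. Draw the row $i$ and a point $\theta\in[0,1)$ uniformly and independently. Orthogonality gives

$$\mathbb E_i\Big|\sum_m[F_i]_mx_m\Big|^2=\frac{\|x\|_2^2}{(1+\epsilon)M},\qquad x\in\mathbb C^M.\tag{13}$$

*1) Large Values Inside the Disc:* Let $\Phi(\zeta)=F_i(\mathrm e(\theta)e^{j\zeta/M})$. By (13), $\mathbb E|\Phi(jt)|^2=((1+\epsilon)M)^{-1}\sum_{m<M}e^{-2tm/M}$. Comparison with an integral gives

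$$\mathbb E|\Phi(jy)|^2\le\frac1M+\frac1{2y}\le\frac3{2y},\qquad \mathbb E|\Phi(3jy)|^2\ge\frac{1-e^{-6}}{9y}\ge\frac1{10y}.\tag{14}$$

The Laurent polynomial $H_i(z)=1-F_i(z)\overline{F_i(1/\bar z)}$ is nonnegative on the circle, and its mean over $i$ and $\theta$ is at most $\epsilon$. Both $z^MH_i(z)$ and $z^MH_i(1/z)$ are polynomials, and the circular means of the modulus of a polynomial increase with the radius. Hence the entire function

$$h(\zeta)=H_i(\mathrm e(\theta)e^{j\zeta/M})=1-\Phi(\zeta)\overline{\Phi(\bar\zeta)}$$

satisfies $\mathbb E|h(\zeta)|\le\epsilon e^{|\Im\zeta|}$. The mean value inequality on discs of radius $y$ then gives

$$\mathbb E\max_{|\zeta|\le12y}|h(\zeta)|\le\frac1{\pi y^2}\iint_{|\zeta|\le13y}\mathbb E|h|\le169\,\epsilon e^{13y}.$$

Let $\mathcal B$ be the event that this maximum exceeds $1/2$. By (12) and Markov's inequality, $\Pr(\mathcal B)\le338e^{-10y}\le1/(40y)$.

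Outside $\mathcal B$, the function $\Phi$ has no zero in $|\zeta|\le12y$. Thus $\phi=-\log|\Phi|$ is harmonic there. It is nonnegative on the upper half-disc and at most $\frac12\log2$ on the real diameter.

Let $\phi_0$ be the bounded harmonic function on the upper half-disc that equals $\phi$ on the arc and zero on the diameter. Then $0\le\phi-\phi_0\le\frac12\log2$. Odd reflection and the Poisson formula give, for $0<t<1$,

$$\phi_0(12jyt)=\frac1{2\pi}\int_0^\pi\frac{4t(1-t^2)\sin\vartheta}{(1+t^2)^2-4t^2\sin^2\vartheta}\,\phi(12ye^{j\vartheta})\,d\vartheta.$$

The kernel is at least $\frac{240}{289}\sin\vartheta$ for $t=1/4$, and at most $\frac{48}{143}\sin\vartheta$ for $t=1/12$. Therefore $\phi_0(3jy)\ge2\phi_0(jy)$, and so $\phi(3jy)\ge2\phi(jy)-\log2$. Equivalently,

$$|\Phi(3jy)|\le2|\Phi(jy)|^2\quad\text{outside }\mathcal B.\tag{15}$$

If also $|\Phi(jy)|<1/12$, then $|\Phi(3jy)|^2\le|\Phi(jy)|^2/36$. In all cases $|\Phi(3jy)|\le1$. Combining these bounds with (14) yields

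$$\Pr\Big(|\Phi(jy)|\ge\frac1{12}\Big)\ge\frac1{10y}-\frac1{24y}-\frac1{40y}=\frac1{30y}.\tag{16}$$

*2) Polynomial Approximation:* Let $r=e^{-y/M}$ and $f_m=r^m$ for $0\le m<M$. Let $p$ be the orthogonal projection of $f$ onto the sequences that are polynomials in $m$ of degree less than $k$.

Consider the discrete Legendre operator

$$(\mathcal Lx)_m=m(M-m)(x_m-x_{m-1})-(m+1)(M-m-1)(x_{m+1}-x_m).$$

It is symmetric, with quadratic form $\sum_{m=1}^{M-1}m(M-m)|x_m-x_{m-1}|^2$. It maps $m^l$ to $l(l+1)m^l$ plus terms of lower degree. Hence its eigenvalues on the orthogonal complement of the polynomials of degree less than $k$ are at least $k^2$. The form at $f$ is at most $M(1-r)^2\sum_{m\ge1}mr^{2m-2}\le M$. Consequently,

$$\|f-p\|_2^2\le\frac M{k^2},\qquad\|p\|_2^2\le\|f\|_2^2\le\frac{3M}{2y}.\tag{17}$$

The vector $p$ is orthogonal to every polynomial in $\mathcal P_M$ with a $k$-fold zero at $z=1$. Applying Lemma 1 to $s=z^m$ and these $k$ nodes gives

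$$|p_m|^2\le C\frac{k^2}M\|p\|_2^2\le C.\tag{18}$$

Set $X_i(\theta)=\sum_m[F_i]_m\,p_m\,\mathrm e(m\theta)$. By (13) and (17), $\mathbb E|X_i(\theta)-\Phi(jy)|^2\le1/k^2$. The difference therefore exceeds $1/24$ with probability at most $576/k^2\le1/(60y)$. By (16), there is a row $i$ for which

$$\Theta=\{\theta:|X_i(\theta)|\ge1/24\}$$

has measure at least $1/(60y)$. We fix this row.

*3) Placement of the Targets:* Let $J=\lfloor K/k\rfloor$, and draw $\theta^{(1)},\dots,\theta^{(J)}$ independently and uniformly from $\Theta$. With $\sigma=\overline{X_i}/|X_i|$, put

$$x_m=p_m\sum_{l=1}^J\sigma(\theta^{(l)})\,\mathrm e(m\theta^{(l)}).$$

Then $\sum_m[F_i]_mx_m\ge J/24$. The numbers $\gamma_m=\mathbb E[\sigma(\theta^{(1)})\mathrm e(m\theta^{(1)})]$ satisfy $\sum_m|\gamma_m|^2\le1/|\Theta|\le60y$, by Bessel's inequality. Using (17) and (18),

$$\mathbb E\|x\|_2^2=\sum_m|p_m|^2\big(J+J(J-1)|\gamma_m|^2\big)\le CJ\Big(\frac My+(J-1)y\Big).$$

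Fix distinct points $\theta^{(l)}$ for which $\|x\|_2^2$ obeys this bound. Place $k$ nodes at each $\mathrm e(\theta^{(l)})$, and the remaining $K-Jk$ nodes anywhere.

The functional $s\mapsto\sum_m[s]_mx_m$ is a combination of derivatives of order less than $k$ at the points $\mathrm e(\theta^{(l)})$. It thus vanishes on $\mathcal Z$, and $\Delta(F_i)\ge J/(24\|x\|_2)$. By (6),

$$\bar\mu_K(\mathbf S)\ge\frac MK\Delta(F_i)^2\ge c\,\frac MK\cdot\frac J{M/y+(J-1)y}.\tag{19}$$

If $Ky^{3/2}\le M$, or if $K=k$, the last denominator is at most $2M/y$. Since $J\ge K/(2k)$, in either case $\bar\mu_K(\mathbf S)\ge c\sqrt y$.

To obtain (9), take $\sqrt y=\Gamma/201$. To obtain (10), take $\sqrt y=\min\{\sqrt M,\sqrt{\log(1/\epsilon)}\}/201$ and $K=k$. When $y\ge1$, these choices satisfy (12) and one of the two conditions above. When $y<1$, the claims follow from $\bar\mu_K\ge1$. □

The waveforms of Theorem 1(b) give the following extension of [1, Theorem 2].

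*Theorem 2 (Coherence of* $\mathbf W$*):* Let $0<\epsilon\le1/2$ and $N\ge M\ge M_0(\epsilon)$, and let $\mathbf S$ be as in Theorem 1(b). Consider any scene for which $\mathbf W$ has rank $K$, and put

$$\kappa_t=\frac M{\lambda_{\min}(\mathbf A^H\mathbf A)},\qquad\kappa_r=\frac{M_r}{\lambda_{\min}(\mathbf B^H\mathbf B)}.$$

Then $\mathbf W$ satisfies (**A0**) and (**A1**) with $\mu_1=\mu_0\sqrt K$ and

$$\mu_0=\max\Big\{\kappa_r,\ \min\big\{(1+\epsilon)\kappa_t,\ C\,\Gamma(M,K,\epsilon)\big\}\Big\}.\tag{20}$$

*Proof of Theorem 2:* Each row of $\mathbf B(\mathbf B^H\mathbf B)^{-1/2}$ has squared norm at most $K/\lambda_{\min}(\mathbf B^H\mathbf B)$, so $\mu(U)\le\kappa_r$. Similarly, $\Delta(s_i)^2\le\sum_k|s_i(z_k)|^2/\lambda_{\min}(\mathbf A^H\mathbf A)$. Together with (4) and (6), this gives $\mu(V)\le(1+\epsilon)\kappa_t$. The remaining bound is (11). □

### Remarks

*1) Exactly Flat Waveforms:* If a polynomial has two nonzero coefficients, its first and last ones produce a nonconstant harmonic in its squared modulus. Exact flatness thus forces one antenna to transmit at a time. By (10) with $\epsilon\to0$ and Lemma 1 with $a=1$, such waveforms have $\max_K\bar\mu_K$ of order exactly $\sqrt M$. For large arrays, any fixed tolerance $\epsilon>0$ allows this to be reduced to a bound independent of $M$.

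*2) Asymptotic Optimality:* Suppose the transmit spatial frequencies are separated by $\xi_t$ modulo one. Then $\lambda_{\min}(\mathbf A^H\mathbf A)\ge M-1-1/\xi_t$ [5], [6], and likewise for $\mathbf B$. Letting $\epsilon\to0$ slowly with $M$, Theorem 2 gives $\mu(V)\to1$ whenever $M\xi_t\to\infty$, while $\max_K\bar\mu_K$ grows as slowly as we wish. Some growth is unavoidable: by (10), if $M\to\infty$ and $\bar\mu_1\to1$, then $\max_K\bar\mu_K\to\infty$.

*3) Targets Within One Transmit Cell:* No waveform can change $\mu(U)$. In the usual virtual-array geometry $d_r=M\lambda/2$, however, the receive array has much finer resolution than the transmit array. For example, let $2\le K\le\min\{M,M_r/4\}$ and $\alpha_k^t=4k/(MM_r)$. All targets lie in one transmit resolution cell, and $\kappa_t\to\infty$ as $M_r\to\infty$. Yet $\kappa_r\le2$, so (20) gives $\mu_0\le C\sqrt{\log(1/\epsilon)}$.

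## IV. Waveform Design Under Constant-Modulus Constraints

Lemma 1 is weakest at the ends of the array. We therefore design snapshots whose end segments have small spectra at every scale.

### A. Problem Formulation

Any unimodular $u\in\mathcal P_M$ defines a constant-modulus waveform matrix for every $N\ge M$:

$$[\mathbf S]_{im}=N^{-1/2}\,[u]_m\,\mathrm e(im/N).\tag{21}$$

Its snapshots are $N^{-1/2}u(\mathrm e(i/N)z)$. Hence $\mathbf S$ is $\epsilon$-flat if $\|u\|_\infty^2\le(1+\epsilon)M$. By (6), $\bar\mu_K(\mathbf S)$ is the supremum of $\Delta(u)^2/K$ over the nodes.

Suppose the indices are partitioned into sets $I$, each of depth at least $a_I$. Lemma 1 and the triangle inequality give

$$\frac{\Delta(u)}{\sqrt K}\le C\sum_I\Big(\frac M{a_I}\Big)^{1/4}\frac{\|u_I\|_\infty}{\sqrt M}.\tag{22}$$

This will yield the last term of (8). The first two terms need only a bounded spectrum.

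*Lemma 2:* If $u\in\mathcal P_M$ is unimodular and $\|u\|_\infty\le10\sqrt M$, then $\Delta(u)^2/K\le C\min\{K,(M/K)^{1/3}\}$ for any $K\le M$ nodes.

*Proof:* The bound $CK$ is Lemma 1 with $a=1$. For the other bound, put $a=\lceil K^{2/3}M^{1/3}\rceil$. If $4a>M$, then $\Delta(u)^2\le M\le4a$, which suffices.

Otherwise, let $u'$ be the sum of $\mathcal V_au$ and the mirror-image cutoff of $u$ at the other end of the array. Then $\|u'\|_2^2\le4a$. The polynomial $u-u'$ is supported at depth at least $a$, and $\|u-u'\|_\infty\le70\sqrt M$ by (F2). Lemma 1 gives $\Delta(u)^2\le8a+CK\sqrt{M/a}\le CK^{2/3}M^{1/3}$. □

### B. Explicit Waveforms for All Array Sizes

*Theorem 3 (Uniformly Bounded Coherence):* For any $N\ge M\ge1$, let

$$[\mathbf S]_{im}=N^{-1/2}\rho_m\,\mathrm e(im/N).$$

If $N$ is a power of two, one may instead take $[\mathbf S]_{im}=N^{-1/2}\rho_m(-1)^{\sum_li_lm_l}$, where $i_l,m_l$ are binary digits. In both cases $\mathbf S$ is a constant-modulus waveform matrix, and $\bar\mu_K(\mathbf S)\le C$ for all $1\le K\le M$.

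*Proof of Theorem 3:* Up to signs, the columns are distinct columns of the unitary Fourier or Walsh matrix, so they are orthonormal. By (5), each $u=\sqrt N\,s_i$ satisfies $\|u_I\|_\infty\le10\sqrt{|I|}$ for all intervals $I$. The indices with depth in $[2^l,2^{l+1})$ split into at most two intervals of length at most $2^l$. Thus (22) gives

$$\frac{\Delta(u)}{\sqrt K}\le C\sum_{2^l\le M}(2^l/M)^{1/4}\le C,\tag{23}$$

and (6) completes the proof. □

With these waveforms, every data matrix of rank $K$ satisfies (**A0**) with $\mu_0=\max\{\kappa_r,C\}$.

### C. Nearly All-Pass Snapshots

To obtain flatness within $1+\epsilon$, we extend a short Rudin–Shapiro polynomial to an all-pass function and truncate the result. The truncation error decays exponentially, which is the source of the logarithm in (8).

*Lemma 3:* Let $q\ge3$ and $L\ge1$ be integers, and put $\delta=2^{1-q}$ and $D=806qL$. Call an interval an *end interval* if it lies among the first $L$ or the last $L$ of the indices $0,\dots,D-1$. There is a random $v\in\mathcal P_D$, taking finitely many values, such that $\mathbb E|[v]_d|^2=1$ for all $0\le d<D$, and always

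$$\|v\|_\infty\le(1+3\delta)\sqrt D,\qquad\|v_I\|_\infty\le\sqrt{D|I|/L}\ \text{ for all end intervals }I.\tag{24}$$

*Proof:* Let $b(z)=(20\sqrt L)^{-1}\sum_{m<L}\rho_mz^m$, so that $\|b\|_\infty\le1/2$ by (5). On the circle, define $h_k=(1-|b|^2)(-\bar b)^{k-1}$. Its frequencies lie in $[-k(L-1),L-1]$. For each integer $t$ with $2L\le t<402L$ and each $q$-th root of unity $\omega$, put

$$s_{t,\omega}=b+\sum_{k=1}^q\omega^kz^{kt}h_k.$$

Every term of the sum has its frequencies in $(L,D/2)$. Thus $s_{t,\omega}\in\mathcal P_{D/2}$, and its first $L$ coefficients are those of $b$.

The untruncated series equals $(b+\omega z^t)/(1+\bar b\,\omega z^t)$, which has modulus one. Since $|h_k|\le2^{1-k}$, it follows that $1-\delta\le|s_{t,\omega}|\le1+\delta$ on the circle.

Let $\pi_d=q^{-1}\sum_{t,\omega}|[s_{t,\omega}]_d|^2$. There are $400L$ values of $t$, so $\pi_d=1$ for $d<L$. Also $\pi_d=0$ for $d\ge D/2$. For the other $d$, averaging over $\omega$ removes the cross terms, and

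$$\pi_d=\sum_{k=1}^q\sum_t|[h_k]_{d-kt}|^2\le\sum_{k\ge1}\|h_k\|_2^2=1-\|b\|_2^2\le1.$$

Give weight $1/q$ to each $s_{t,\omega}$ and to its reversal in $\mathcal P_D$. Give the monomial $z^d$ the weight $1-\pi_d-\pi_{D-1-d}$. This weight is nonnegative, and it vanishes for the first $L$ and last $L$ indices.

The weighted energy at each index is now exactly one. The total weight $Y$ therefore satisfies $Y(1-\delta)^2\le D$. Choose a member $s$ with probability proportional to its weight, and set $v=\sqrt Y\,s$. Then $\mathbb E|[v]_d|^2=1$. The first bound in (24) follows from $(1+\delta)/(1-\delta)\le1+3\delta$. The second follows from (5) and $Y\le4D$. □

### D. Conversion to Constant Modulus

The coefficients in Lemma 3 have unit energy only on average. The next lemma, proved in Appendix B, replaces each of them by a unimodular block while nearly preserving (24).

*Lemma 4:* Let $D\ge2$, and let $\mathcal N$ be a norm on $\mathbb C^D$ that is invariant under $(v_d)\mapsto(\mathrm e(\beta d)v_d)$ for all real $\beta$. Suppose a random vector $v$ takes finitely many values, satisfies $\mathcal N(v)\le1$, and has $\mathbb E|v_d|^2=1$ for all $d$. Let $\delta>0$. For every sufficiently large integer $T_0$, with $T=T_0^{D+1}$, there are unimodular $P_0,\dots,P_{D-1}\in\mathcal P_T$ such that

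$$\mathcal N\big(P_0(z),\dots,P_{D-1}(z)\big)\le(1+\delta)\sqrt T\quad\text{for all }|z|=1.\tag{25}$$

*Proof of Theorem 1(b):* We construct the polynomial $u$ in (21), and then check its flatness and its coherence.

*1) Construction:* Let $q$ be the least integer with $\delta=2^{1-q}\le\epsilon/20$, so that $q\le C\log(1/\epsilon)$. Fix $L$ such that $D=806qL\ge800/\delta^2$. Apply Lemma 4 to the vector of Lemma 3 and the norm

$$\mathcal N(v)=\max\Big\{\frac{\|v\|_\infty}{(1+3\delta)\sqrt D},\ \max_I\frac{\|v_I\|_\infty}{\sqrt{D|I|/L}}\Big\},$$

where $I$ ranges over the nonempty end intervals.

Take the largest $T=T_0^{D+1}$ with $(D+2)T\le M$. As $M\to\infty$, we have $T_0\to\infty$ and $M/T\to D+2$. So for $M\ge M_0(\epsilon)$, Lemma 4 applies and $M=H+DT+H'$ with integers $H,H'\in[T,2T]$.

Let the coefficient sequence of $u$ be the concatenation of

$$(\rho_m)_{m<H},\quad P_0,\ \dots,\ P_{D-1},\quad(\rho_m)_{m<H'}.$$

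We call the first and last pieces the *pads*.

*2) Flatness:* Fix $z$ on the circle and put $v=(P_d(z))_d$. For any set $I$ of blocks, the sum $\sum_{d\in I}z^{dT}P_d(z)$ is the value of the polynomial $v_I$ at $z^T$. By (25), therefore,

$$\Big\|\sum_{d<D}z^{dT}P_d\Big\|_\infty\le(1+\delta)(1+3\delta)\sqrt M,\qquad\Big\|\sum_{d\in I}z^{dT}P_d\Big\|_\infty\le2\sqrt{\frac{M|I|}L}\tag{26}$$

for all end intervals $I$. By (5), the pads add at most $20\sqrt{2T}\le\delta\sqrt M$. Hence $\|u\|_\infty^2\le(1+6\delta)^2M\le(1+\epsilon)M$.

*3) Coherence:* Block $d$ lies at depth at least $T\min\{d+1,D-d\}$, and $M/(LT)\le Cq$. We apply (22) to a partition with three kinds of pieces.

- The pads are split dyadically as in (23). They contribute at most $C$.
- The first $L$ blocks are grouped according to $2^l\le d+1<2^{l+1}$, and the last $L$ blocks symmetrically. By (26), they contribute at most
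$$C\sum_{2^l\le L}\Big(\frac M{2^lT}\Big)^{1/4}\Big(\frac{2^l}L\Big)^{1/2}\le C\Big(\frac M{LT}\Big)^{1/4}\le Cq^{1/4}.$$
- The remaining blocks form one piece of depth at least $LT$. Its maximum modulus is at most $C\sqrt M$, by (26) and the triangle inequality. It contributes at most $Cq^{1/4}$.

Thus $\Delta(u)^2/K\le C\sqrt q\le C\sqrt{\log(1/\epsilon)}$ for all $K$ and all nodes. Together with Lemma 2, this proves (11). □

## V. Conclusions

For targets in one range bin and sufficiently large transmit arrays, the optimal worst-case coherence $\mu(V)$ of $\epsilon$-flat orthogonal waveforms has order $\min\{K,(M/K)^{1/3},\sqrt{\log(1/\epsilon)}\}$. A constant-modulus design attains this order and keeps the guarantee of [1] for separated targets up to the factor $1+\epsilon$.

The constants have not been optimized, and the threshold $M_0(\epsilon)$ given by the proof is very large. Theorem 1(b) should therefore be read as a performance limit. The codes of Theorem 3 are explicit and have no size restriction. The best constants, and the case of targets in different range bins, are not settled here.

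## Appendix A: Proof of Lemma 1

We may assume that $s\ne0$, so $a\le M$. By continuity, we may take the nodes distinct. If $K>M/12$, then (7) follows from $\Delta(s)\le\|s\|_\infty$. Otherwise, put $n=\lfloor M/3\rfloor\ge M/4$ and $\eta=K/n\le1/3$.

*1) An Annihilating Filter:* Let $\psi_1,\dots,\psi_{n-K}$ be an orthonormal basis of the polynomials in $\mathcal P_n$ that vanish at the nodes. On the circle, put $w=n^{-1}\sum_l|\psi_l|^2$. This is the normalized null spectrum used in root-MUSIC [18].

The function $w$ vanishes at the nodes and has mean $1-\eta$. Completing the basis to one of $\mathcal P_n$ shows that $0\le w\le1$. By (F1), $w=|g|^2$, where $g\in\mathcal P_n$ vanishes at the nodes and has no zeros in the open disc. We claim that

$$\sum_{t\ge a}|[g]_t|^2\le C\eta\min\Big\{K,\ 1+\sqrt{n/a}\Big\}.\tag{27}$$

*2) Proof of (27):* Let $\nu(x,y)=-2\log|g(e^{jx-y})|\ge0$ and $\nu(x)=\nu(x,0)$. Since $g$ is a polynomial without zeros in the open disc, $\nu(\cdot,y)=\Pi_y*\nu$ on $\mathbb R$, where $\Pi_y(x)=y/(\pi(x^2+y^2))$.

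For $|z|=1\le|\zeta|$ and $0<r<1$,

$$|rz-\zeta|^2-r|z-\zeta|^2=(1-r)(|\zeta|^2-r)\ge0.$$

Applying this to each zero $\zeta$ of $g$ gives

$$\nu(x,y)\le\nu(x)+ny.\tag{28}$$

The set $\Omega=\{\nu>1\}$ is a proper subset of $\mathbb R/2\pi\mathbb Z$. It consists of finitely many open arcs $I$, of lengths $\ell_I$. Markov's inequality for $1-w$ gives $\sum_I\ell_I\le C\eta$. Outside $\Omega$ we have $\nu\le2(1-w)$, so $\int_{\Omega^c}\nu\le C\eta$.

Represent each arc by one real interval, and let $m_I=\int_I\nu$. Apply (28) at an endpoint $x$ of $I$, where $\nu(x)=1$, with $y=\ell_I$. Since $\Pi_y(x-\cdot)\ge1/(2\pi\ell_I)$ on $I$, we obtain

$$m_I\le2\pi\ell_I(1+n\ell_I).\tag{29}$$

The first bound in (27) now follows from

$$\sum_{t\ge1}|[g]_t|^2\le1-|g(0)|^2\le-2\log|g(0)|=\frac1{2\pi}\int_0^{2\pi}\nu\le C(\eta+n\eta^2)\le CK\eta.$$

For the second bound, let $y>0$. Subadditivity of $\min\{1,\cdot\}$ and periodicity give

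$$\int_0^{2\pi}\min\{1,\nu(x,y)\}\,dx\le\int_{\Omega^c}\nu+\sum_I\int_{\mathbb R}\min\{1,\Pi_y*(\nu\mathbf 1_I)\}.$$

If $n\ell_I\le1$, the term for $I$ is at most $m_I\le4\pi\ell_I$. If $n\ell_I>1$, then $m_I\le4\pi n\ell_I^2$. At distance $t$ from $I$, the convolution is at most $ym_I/(\pi t^2)$. The term for $I$ is then at most

$$\ell_I+2\int_0^\infty\min\Big\{1,\frac{ym_I}{\pi t^2}\Big\}dt=\ell_I+4\sqrt{ym_I/\pi}\le\ell_I(1+8\sqrt{ny}).$$

Since $1-e^{-\nu}\le\min\{1,\nu\}$ and $\|g\|_2\le1$, Parseval's identity yields

$$\sum_t|[g]_t|^2(1-e^{-2ty})\le C\eta(1+\sqrt{ny}).$$

Taking $y=1/a$ completes the proof of (27).

*3) The Distance Bound:* First suppose that $s$ is supported in $[a-1,M-n]$. On the circle, write $\bar gs=f_++f_-$, where $f_+$ contains the nonnegative frequencies and $f_-$ the negative ones. Then $gf_+$ has degree less than $M$ and vanishes at the nodes. Hence $gf_+\in\mathcal Z$, and

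$$\Delta(s)\le\|s-gf_+\|_2=\|(1-w)s+gf_-\|_2\le\sqrt\eta\,\|s\|_\infty+\|f_-\|_2.$$

Only the coefficients $[g]_t$ with $t\ge a$ contribute to $f_-$. Therefore $\|f_-\|_2^2\le\|s\|_\infty^2\sum_{t\ge a}|[g]_t|^2$, and (27) gives (7).

For general $s$, both $\mathcal V_ns$ and the reversal of $s-\mathcal V_ns$ are supported in $[a-1,M-n]$. Reversal preserves $\|\cdot\|_2$ and $\|\cdot\|_\infty$. It also preserves $\mathcal Z$, since the nodes lie on the circle. The lemma follows from (F2) and the triangle inequality. □

## Appendix B: Proof of Lemma 4

We first solve the problem on a finite group, by an exact arithmetic version of the spreading device in [13, Section 4]. We then pass to the circle by means of chirps.

*1) Rational Data:* We claim that there are vectors $v^1,\dots,v^R$, with $R>1$, and positive integers $Q$ and $k_d^r$, all congruent to $1$ modulo $D!$, such that

$$\mathcal N(v^r)\le1+\delta/2,\qquad|v_d^r|^2=Rk_d^r/Q,\qquad\sum_rk_d^r=Q.\tag{30}$$

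Take a large $R\equiv1\pmod{D!}$, and list the values of $v$ with multiplicities approximately proportional to their probabilities. Rescale each coordinate so that $\sum_r|v_d^r|^2=R$. The scale factors tend to one as $R\to\infty$.

Now fix $R$ and take a large $Q\equiv1\pmod{D!}$. For each $d$, split the integer $(Q-R)/D!$ into nonnegative integers $k'_r$, each within one of its share in the proportions $|v_d^r|^2/R$. Put $k_d^r=1+D!\,k'_r$. Then $Rk_d^r/Q\to|v_d^r|^2$ as $Q\to\infty$, so an arbitrarily small change of the vectors gives (30).

*2) Exact Spreading on a Finite Group:* Put

$$J=\prod_{r,d}(k_d^r)^2,\qquad n=QJ,\qquad p_d^r=n/k_d^r.$$

Every prime factor of $n$ exceeds $D$ and divides every $p_d^r$.

For each $d$, we partition $\mathbb Z_n$ into residue classes

$$b_d^{r,h}+p_d^r\mathbb Z_n,\qquad1\le r\le R,\quad1\le h\le J.\tag{31}$$

To do so, allot $k_d^r$ of the classes modulo $Q$ to the index $r$. Then split each of these into its $J/k_d^r$ classes modulo $p_d^r$.

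Let $G=\prod_{l=0}^D\mathbb Z_{n_l}$, where $n_0=\dots=n_{D-1}=n$ and $n_D=RJ$. Label the values of the last coordinate $x_D$ by the pairs $(r,h)$, and define

$$f_d(x)=v_d^r\prod_{l=0}^{D-1}\mathrm e\Big(\frac{(p_l^r+d-l)x_l^2+b_l^{r,h}x_l}n\Big).$$

For fixed $x$, the phase of the product is an affine function of $d$. The invariance of $\mathcal N$ gives

$$\mathcal N\big((f_d(x))_d\big)\le1+\delta/2\quad\text{for all }x\in G.\tag{32}$$

We claim that the Fourier transform

$$\hat f_d(\xi)=|G|^{-1/2}\sum_{x\in G}f_d(x)\,\mathrm e\Big(-\sum_l\frac{x_l\xi_l}{n_l}\Big)$$

has modulus one everywhere. For odd $n$ and $g=\gcd(a,n)$, expanding the square gives the Gauss sum identity

$$\Big|\sum_{x\in\mathbb Z_n}\mathrm e\Big(\frac{ax^2+bx}n\Big)\Big|^2=n\sum_{t\in\mathbb Z_n,\ n\mid at}\mathrm e(bt/n)=ng\,\mathbf 1_{g\mid b}.$$

Fix $x_D=(r,h)$. For $l\ne d$, the integer $p_l^r+d-l$ is coprime to $n$, so the normalized sum over $x_l$ has modulus one. The normalized sum over $x_d$ has modulus $\sqrt{p_d^r}$ if $\xi_d$ lies in the class (31), and it vanishes otherwise.

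Exactly one pair $(r,h)$ therefore contributes to $\hat f_d(\xi)$. By (30),

$$|\hat f_d(\xi)|^2=\frac{|v_d^r|^2p_d^r}{RJ}=1.\tag{33}$$

*3) A Band-Limited Chirp:* In this step $n\ge2$ is any fixed integer, on which implied constants may depend. We show that, as $T_0\to\infty$, there are unimodular $\chi_n\in\mathcal P_{T_0}$ with

$$\max_{|z|=1}\sum_{x\in\mathbb Z_n}|\chi_n(z\,\mathrm e(-x/n))|\le(1+o(1))\sqrt{nT_0}.\tag{34}$$

Put $\tau=nT_0$, $H=\lceil T_0^{3/4}\rceil$, and $\varphi(t)=t^2/(2\tau)-\theta t$, where $|\theta-1/(2n)|\le1/2$. Then $|\varphi'|\le3/4$ on $[0,T_0]$.

The Fresnel integral of $\mathrm e(\varphi)$ over the whole line has modulus $\sqrt\tau$. Over a half-line that starts at $t$ and leads away from the stationary point $\tau\theta$, it is $O(E(t))$, where $E(t)=\min\{\sqrt\tau,\tau/|t-\tau\theta|\}$. By (F3), for integers $1\le h\le H$,

$$\Big|\sum_{m=h}^{T_0-h}\mathrm e(\varphi(m))\Big|\le\sqrt\tau\,\mathbf 1_{0<\theta<1/n}+O\big(1+E(h)+E(T_0-h)\big).$$

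Average the sums over $h$. The error becomes $O(T_0H^{-1}\log T_0)=o(\sqrt{T_0})$, uniformly in $\theta$. The average is the value at $z=\mathrm e(-\theta)$ of a polynomial in $\mathcal P_{T_0}$ with coefficients $\lambda_m\mathrm e(m^2/(2\tau))$. Here $0\le\lambda_m\le1$, and $\lambda_m=1$ for all but at most $2H$ indices.

Replace $\lambda_m$ by $\lambda_m\pm j\sqrt{1-\lambda_m^2}$, with independent uniform signs. The resulting polynomial $\chi_n$ is unimodular. By Hoeffding's inequality and a union bound, some choice of signs makes the added polynomial $O(\sqrt{H\log T_0})$ at $T_0^2$ equally spaced points. Its derivative is $O(HT_0)$, so it is $o(\sqrt{T_0})$ on the whole circle.

Thus $|\chi_n|\le\sqrt\tau+o(\sqrt{T_0})$ on one open arc of angular length $2\pi/n$, and $|\chi_n|=o(\sqrt{T_0})$ elsewhere. At most one of the $n$ points in (34) lies in that arc, which proves (34).

*4) Passage to the Circle:* For $0\le m<T$, let $m_0,\dots,m_D$ be the digits of $m$ in base $T_0$. Reading $m_l$ modulo $n_l$ in the argument of $\hat f_d$, define

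$$[P_d]_m=\hat f_d(m_0,\dots,m_D)\prod_{l=0}^D[\chi_{n_l}]_{m_l}.$$

By (33), each $P_d$ is unimodular. Substituting the definition of $\hat f_d$ gives

$$P_d(z)=|G|^{-1/2}\sum_{x\in G}f_d(x)\prod_{l=0}^D\chi_{n_l}\big(z^{T_0^l}\,\mathrm e(-x_l/n_l)\big).$$

The product does not depend on $d$. By the triangle inequality, (32), and (34),

$$\mathcal N\big((P_d(z))_d\big)\le(1+\delta/2)\,|G|^{-1/2}\prod_{l=0}^D(1+o(1))\sqrt{n_lT_0}=(1+\delta/2+o(1))\sqrt T.$$

This gives (25) for all sufficiently large $T_0$. □
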